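# On the Convergence of EM in Augmented Sum-Product Networks and Other Tame Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reading the sum nodes of a sum-product network (SPN) as latent variables (LVs) gives an EM algorithm whose likelihood never decreases. This does not say that the fitted model converges. The usual convergence arguments need convexity, isolated stationary points, or iterates that avoid the boundary, and SPNs can violate all three. We remove these conditions for all models with finitely many latent states that are definable from arithmetic, exponentials and restricted analytic functions. Along every EM run with bounded likelihood, the *square roots* of the log-likelihood increments are summable, and the posterior of the LVs converges.

For SPNs with fixed or categorical inputs, or univariate exponential-family inputs with compact convex semialgebraic parameter sets, it follows that the augmented SPN with fixed twin-weights converges in total variation. This holds from every initialization of positive likelihood, at a polynomial rate. The weights converge at every sum node whose probability of being reached does not vanish. Corresponding results follow for the Baum–Welch algorithm and, unless the likelihood diverges, for Gaussian mixtures. Two counterexamples show that neither definability nor the restriction on the latent states can be dropped. The second is an exact EM run in a semialgebraic Gaussian model whose posterior rotates forever.

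## 1 Introduction

Sum-product networks [2] are hierarchical mixture models in which marginals can be computed exactly. The simplest example is a Gaussian mixture
$$p(x)=\sum_{k} w_k\,\mathcal N(x\mid\mu_k,\Sigma_k),$$
whose single sum marginalizes a latent component label. Peharz, Gens, Pernkopf and Domingos [1] made this interpretation precise for general SPNs. A sample reaches only some of the sum nodes, so they added *twin sums* that specify the LVs of the other nodes. From the resulting *augmented SPN* they derived an EM algorithm, in which the twin-weights stay fixed.

If the LVs are to be read as clusters, parts or states, then training should settle on one assignment of the data to them. Monotonicity does not guarantee this. Let $\Delta_t$ be the increase of the log-likelihood in step $t$. The posterior of the LVs moves by at most $\sqrt{\Delta_t}$ in Hellinger distance. A bounded likelihood gives $\sum_t\Delta_t<\infty$, which still allows the posterior to travel an infinite distance. The same gap invalidated the convergence theorem of Dempster, Laird and Rubin [3], as Boyles [4] and Wu [5] showed.

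The familiar ways around this gap do not suit SPNs. Their likelihood is not concave, and their stationary points can form continua. Weights can tend to zero, so that whole sub-networks are reached with vanishing probability.

Our main result, Theorem 2, is that
$$\sum_t\sqrt{\Delta_t}<\infty \tag{1}$$
for every EM run with bounded likelihood in a *tame* model. A model with finitely many latent states is tame as soon as it can be written with arithmetic, exponentials, logarithms and restricted analytic functions. It need not be smooth or identifiable, and its parameter set need not be convex or compact. The posteriors therefore converge, also when their limit lies on the boundary of the simplex. The proof rests on a lower bound for the gain of an M-step (Theorem 1), which holds up to that boundary.

For SPNs with the input distributions of Definition 3 and bounded likelihood, (1) implies that the augmented SPN converges as a joint distribution over the model variables and all LVs (Theorem 3). This covers the setting of the experiments in [1], including missing data. For models with tied categorical parameters, such as discrete hidden Markov models, every probability table with a non-vanishing expected count converges (Theorem 4). We make no claim about the parameters of nodes or tables whose count vanishes, or about global optimality of the limit.

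The rest of this section fixes notation and reviews earlier work. Section 2 treats general tame models, and Section 3 treats SPNs. Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Background and Notation

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. The metric $H$ is complete, dominates the total variation distance, and satisfies $H^2\le \mathrm{KL}$.

**SPNs.** An SPN over variables $\mathbf X$ is a rooted acyclic graph of sums, products and input distributions with nonempty scopes. All SPNs here are complete and decomposable, and the weights $w_{S,C}$ of each sum $S$ add up to one.

The LV $Z_S$ selects a child of $S$. A joint state $\mathbf z$ of the LVs determines an *induced tree* $T(\mathbf z)$: starting at the root, keep all children of each product and the selected child of each sum. Decomposability makes this subgraph a tree. Given normalized twin-weights $\bar w$, the augmented SPN of [1] represents
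$$p(\mathbf x,\mathbf z)=\prod_{S\in T(\mathbf z)}w_{S,z_S}\prod_{S\notin T(\mathbf z)}\bar w_{S,z_S}\prod_{D\in T(\mathbf z)}D(\mathbf x), \tag{2}$$
where $D$ ranges over input distributions. Its marginal over $\mathbf X$ is the original SPN. We write $\pi_N$ for the probability that node $N$ belongs to the induced tree.

A dataset consists of samples $e_1,\dots,e_L$. For each variable, a sample gives either its value or a Borel set containing it. A missing value corresponds to the whole range.

**EM.** Fix the observed data of a model with parameter $\theta$, and let $\ell(\theta)$ be the log-likelihood. Let $K(\theta,\theta')$ be the KL divergence from the posterior of all hidden data under $\theta$ to that under $\theta'$. The M-step at $\theta$ maximizes the increase $I(\theta,\theta')$ of the expected complete-data log-likelihood. The basic identity [3] is
$$\ell(\theta')-\ell(\theta)=I(\theta,\theta')+K(\theta,\theta'). \tag{3}$$

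**Definability.** A set or function is *definable* if it is first-order definable, with real constants, in the structure $\mathbb R_{\mathrm{an,exp}}$. This is the ordered real field together with $\exp$ and the restrictions of real-analytic functions to compact boxes inside their domains. Definability is preserved by composition, finite Boolean operations, projections, suprema and infima. We say *subanalytic* if unrestricted $\exp$ is not needed, that is, for definability in $\mathbb R_{\mathrm{an}}$. Semialgebraic sets and functions are subanalytic.

We use the following facts [22], [23], in which $f:(0,\delta)\to\mathbb R$ is definable.

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. Hence a definable property of $\varepsilon>0$ either holds for all small $\varepsilon$ or fails for all small $\varepsilon$.
- **(O2)** Near $0$, $f$ is $C^1$ and monotone.
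- **(O3)** A definable family of nonempty sets has a definable selection, which can be chosen subanalytic if the family is.
- **(O4)** For some $k$, we have $|f(\varepsilon)|\le\exp_k(1/\varepsilon)$ near $0$, where $\exp_k$ is the $k$-fold iterate of $\exp$.
- **(O5)** If $f$ is subanalytic and not identically zero near $0$, then $f(\varepsilon)\sim c\,\varepsilon^q$ for some $c\ne0$ and rational $q$.

### 1.2 Related Work

Wu [5] proved that, under regularity and interiority assumptions, limit points of EM are stationary. His conditions for convergence to a single point, like those of Vaida [6], involve uniqueness or isolation of stationary points. Zhao, Poupart and Gordon [7] obtained the SPN weight update as a concave-convex procedure and studied its limit points and likelihood values.

Convergence of the iterates is known in special cases. Csiszár and Tusnády [8] treated convex families, which include mixtures of fixed components. Losert and Akin [10] treated the quadratic case of the Baum–Eagon iteration [9]. Finesso and Spreij [11] state a result of the same form as Theorem 3 for nonnegative matrix factorization. Recent work [15] proves global convergence of population EM for univariate Gaussian mixtures, a stronger conclusion for a specific model.

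The view of (3) as a proximal step is due to Chrétien and Hero [12]. Kunstner, Kumar and Schmidt [13] bound the KL divergence between successive iterates in exponential families, and [14] develops a related view for probabilistic circuits. Inequality (7) below is a bound of this known type. By itself it controls only the sum of *squared* step lengths.

The closest methods come from tame optimization. Kurdyka [16] extended the Łojasiewicz gradient inequality to definable functions. Such inequalities give convergence of descent methods [17], [18] and of majorization–minimization schemes [19], [20]. Noll [21] applied definability to alternating Bregman projections and to EM with nonconvex parameter sets. To our knowledge, these results need step conditions in a Euclidean norm, or an interiority condition under which the divergence is comparable to a squared distance.

Such conditions fail in the smallest SPNs. Take one sum whose two children have values $1$ and $1/2$ on a single sample. The second weight follows $w\mapsto w/(2-w)$, so the steps tend to zero while $\ell'(w)\to-1/2$.

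We borrow from this literature the idea of following a definable curve of worst points, and the final telescoping argument. The new step is to bound the M-step's gain directly, in the KL geometry and up to the boundary.

## 2 EM in Tame Latent Variable Models

### 2.1 Tame Models

Let the hidden data of the whole dataset consist of a variable with a finite range $\mathcal Z$ and possibly a further part $Y$. Let $a_z(\theta)\in[0,\infty)$ be the joint density of the observed data and the state $z$. We take the parameter set $\Theta\subseteq\mathbb R^d$ to contain only points of positive likelihood, and put
$$\ell(\theta)=\log\sum_{z\in\mathcal Z}a_z(\theta),\qquad r_z(\theta)=a_z(\theta)\,e^{-\ell(\theta)}.$$
Thus $r(\theta)$ is the posterior of the finite part. The chain rule gives $K(\theta,\theta')\ge\mathrm{KL}(r(\theta)\|r(\theta'))$.

**Definition 1 (Tame Model).** The model is *tame* if $\Theta$ and all $a_z$ are definable, and there is a bounded definable map $b:\Theta\to\mathbb R^m$ with
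$$K(\theta,\theta')\le \mathrm{KL}\big(r(\theta)\,\|\,r(\theta')\big)+\|b(\theta)-b(\theta')\|^2 . \tag{4}$$
It is *subanalytic* if $\Theta$, the $a_z$ and $b$ are subanalytic.

If all hidden variables have finitely many states, then $Y$ is absent and (4) holds with $b=0$. Only definability is then required. The map $b$ will accommodate missing continuous values in SPNs.

**Definition 2 (Gain and Runs).** The *gain* at $\theta$ is $G(\theta)=\sup_{\theta'\in\Theta}I(\theta,\theta')\ge0$. For $\kappa\in(0,1]$, a *$\kappa$-run* is a sequence $\theta_0,\theta_1,\dots$ in $\Theta$ with $I(\theta_t,\theta_{t+1})\ge\kappa\,G(\theta_t)$ for all $t$. We write $\ell_t=\ell(\theta_t)$, $r_t=r(\theta_t)$ and $\Delta_t=\ell_{t+1}-\ell_t$.

Exact EM, with any tie-breaking, is the case $\kappa=1$. If the M-step maximizes a concave function over a convex set, then moving a fraction $\kappa$ of the way to its solution gives a $\kappa$-run.

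### 2.2 The Gain of the M-Step and Convergence

The gain can vanish as the log-likelihood approaches a level $\ell^*$. The first theorem limits how fast this can happen.

**Theorem 1.** *Consider a tame model and any $\ell^*\in\mathbb R$. There are $\varepsilon_0>0$ and a nonincreasing, integrable function $\psi:(0,\varepsilon_0)\to(0,\infty)$ such that*
$$G(\theta)\ \ge\ \psi\big(|\ell(\theta)-\ell^*|\big)^{-2}\qquad\text{whenever }0<|\ell(\theta)-\ell^*|<\varepsilon_0. \tag{5}$$
*For a subanalytic model one can take $\psi(\varepsilon)=C\varepsilon^{-\beta}$ with $3/4\le\beta<1$.*

The proof picks a point of nearly smallest gain on each level set, so that these points form a definable curve. The M-step gains at least as much as a move along this curve would. Since $\sqrt r$ is bounded and has finitely many coordinates, the curve has finite length in Hellinger distance.

The difficulty is that a move is charged in KL divergence, which has no upper bound in terms of $H$. The two differ substantially only at states whose posterior collapses during the move. By (O4), such states are already too improbable to matter.

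**Theorem 2.** *Consider a tame model and a $\kappa$-run whose log-likelihoods lie in a compact interval $J$. Let $\ell_\infty=\lim_t\ell_t$.*

1. *We have $\sum_t\sqrt{\Delta_t}\le C$, where $C$ depends only on the model, the data, $\kappa$ and $J$.*
2. *We have $\sum_tH(r_t,r_{t+1})\le C$. In particular, the posteriors $r_t$ converge.*
3. *We have $\sum_t(\ell_\infty-\ell_t)<\infty$. In particular, $\ell_\infty-\ell_t=o(1/t)$.*
4. *If the model is subanalytic, then for some $\alpha>0$,*
$$\ell_\infty-\ell_t=O(t^{-1-2\alpha}),\qquad \sum_{s\ge t}\sqrt{\Delta_s}=O(t^{-\alpha}).$$
*The constants in these rates may depend on the run.*

Since $\ell_t$ is nondecreasing, the hypothesis on a single run says only that its likelihood does not tend to infinity.

Theorem 2 of [3] asserted that the parameters converge whenever the likelihood is bounded and
$$I(\theta_t,\theta_{t+1})\ge\lambda\|\theta_{t+1}-\theta_t\|^2\quad\text{for some }\lambda>0\text{ and all }t. \tag{6}$$
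As $I(\theta_t,\theta_{t+1})\le\Delta_t$, item 1 proves this assertion for $\kappa$-runs in tame models.

## 3 EM Algorithm for SPNs

### 3.1 Convergence of the Augmented SPN

Trainable inputs are exponential families
$$D_\eta(x)=m(x)\exp\big(\eta\cdot\tau(x)-A(\eta)\big),$$
with $\eta$ in a subset $E_D$ of the interior of the natural parameter space. Distinct nodes have separate parameters.

**Definition 3 (Admissible Inputs).** An input distribution is *admissible* if it has finite values on the data and is of one of three kinds.

- *Fixed:* it is not trained.
- *Compact:* it is a univariate exponential family, and $E_D$ is compact, convex and semialgebraic.
- *Free:* it is an exponential family, $E_D$ is convex and definable, $A$ is definable on $E_D$, and every sample gives the values of all variables in its scope.

A trainable categorical input is a sum over fixed indicators, so it needs no restriction. A multivariate Gaussian with unconstrained mean and covariance is free on complete data.

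Let $n_N$ be the expected number of samples whose induced tree contains node $N$, under the current posterior. Define $n_{S,C}$ likewise for the edge from $S$ to $C$. For a trainable input $D$, put
$$\bar\tau_D=\frac1{n_D}\sum_l P(D\in T\mid e_l)\,\mathbb E_{D_\eta}[\tau\mid e_l].$$
The EM step of [1], with the constraint sets made explicit, is
$$w^+_{S,C}=\frac{n_{S,C}}{n_S},\qquad \eta_D^+\in\operatorname*{arg\,max}_{\eta\in E_D}\ \big(\eta\cdot\bar\tau_D-A(\eta)\big).$$
Nodes with count zero are left unchanged. For free inputs we assume that the maximum is attained in each step, so that the run is defined.

Let $p_t$ be the augmented SPN (2) after $t$ steps. The link to Theorem 2 is the inequality
$$L\cdot\mathrm{KL}(p_{t+1}\|p_t)\le\Delta_t, \tag{7}$$
proved in Appendix A.3. It relies on the twin-weights being fixed.

**Theorem 3.** *Run EM on an SPN with admissible inputs and fixed twin-weights, from any initialization of positive likelihood. Suppose that the likelihood stays bounded.*

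1. *We have $\sum_tH(p_t,p_{t+1})<\infty$. The augmented SPN converges in total variation to an augmented SPN $p_\infty$ on the same graph, and its marginal over $\mathbf X$ converges as well.*
2. *Every $\pi_N$ converges. If its limit is positive and $N$ is a sum, then the weights of $N$ converge. If its limit is positive and $N$ is an input, then its distribution converges in total variation.*
3. *If there are no free inputs, the likelihood is automatically bounded. In that case $\sum_tH(p_t,p_{t+1})$ has a bound independent of the initialization, and $H(p_t,p_\infty)=O(t^{-\alpha})$ for some $\alpha>0$.*

If $\pi_S\to0$, then in the limit $Z_S$ is governed by its twin, and the weights of $S$ have no effect on $p_\infty$. This is why the augmented SPN is the appropriate object here. If the twin-weights were instead set equal to the sum-weights, which gives the Bayesian network of [24], then the joint distribution would continue to depend on those weights.

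The first corollary covers the experimental setting of [1].

**Corollary 1.** *Let all inputs be univariate Gaussians with variances constrained to be at least $\sigma_0^2>0$, and let each value in the data be observed or missing. Then every EM run of positive initial likelihood satisfies items 1 and 2 of Theorem 3, and $H(p_t,p_\infty)=O(t^{-\alpha})$ for some $\alpha>0$.*

**Corollary 2.** *Consider a well-defined EM run for a multivariate Gaussian mixture with unconstrained means and covariances, on complete data. Either the likelihood tends to infinity, or the fitted density converges in total variation. In the second case all weights converge, and each component of positive limiting weight has a convergent mean and a convergent covariance with nonsingular limit.*

### 3.2 Tied Weights and Stationarity

Suppose that all parameters are probability vectors $w_i=(w_{ik})_k$, called *rows*, each of which may be used in several places. The likelihood is then a polynomial $P(w)$ with nonnegative coefficients. Examples are SPNs with tied weights, discrete hidden Markov models, discrete Bayesian networks with hidden variables, and probabilistic context-free grammars with finitely many parses per sentence. EM becomes the Baum–Eagon iteration [9]:
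$$n_{ik}=w_{ik}\frac{\partial\log P}{\partial w_{ik}},\qquad n_i=\sum_kn_{ik},\qquad w^+_{ik}=\frac{n_{ik}}{n_i}. \tag{8}$$
Rows with $n_i=0$ are left unchanged.

**Theorem 4.** *Let $P$ be a polynomial with nonnegative coefficients on a product of simplices, and start (8) at a point where $P>0$.*

1. *All counts $n_{ik}$ converge, and so does every row with $\lim n_i>0$.*
2. *If the initial weights are positive and $\lim n_i>0$ for every row, then the limit satisfies the Karush–Kuhn–Tucker conditions for maximizing $P$.*

If every monomial of $P$ contains a variable from every row, then $n_i\ge1$ and the whole iteration converges. This applies to every homogeneous polynomial of positive degree with nonnegative coefficients on a single simplex. It extends the quadratic case in [10] to all degrees.

## 4 Counterexamples

Definability cannot be replaced by analyticity on an unbounded parameter set. The following example adapts the spirals known from gradient methods [17].

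**Proposition 1.** *There is a model with three latent states, bounded likelihood and positive real-analytic functions $a_z$ on a half-line, in which every M-step has a solution and no exact EM run has convergent posteriors.*

One might expect definability alone to suffice, as it does for bounded gradient trajectories. It does not, once a continuous hidden variable can degenerate.

**Proposition 2.** *There is a jointly Gaussian model with four hidden coordinates, bounded likelihood, and mean and covariance semialgebraic in the parameter, with the following property. For a nonempty open set of initializations:*

1. *every M-step has a unique solution, and the parameters are bounded and satisfy (6);*
2. *$\ell_\infty-\ell_t\sim 61/(36t)$;*
3. *the parameters do not converge, and the posteriors do not converge even weakly.*

In this model a hidden variance tends to zero, so that (4) fails. The likelihood error is just too large to be summable, in contrast to item 3 of Theorem 2.

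## 5 Conclusion

In definable models with finitely many latent states, the posteriors computed by EM converge whenever the likelihood stays bounded. For SPNs with admissible inputs, the augmented SPN converges under the same condition, together with the weights and input distributions of all nodes that remain in use. The fixed twin-weights, introduced in [1] to complete the probabilistic model, also single out a joint distribution for which convergence holds.

We have not determined whether the weights of nodes with $\pi_N\to0$ converge, nor what happens when the likelihood diverges. The constants in our bounds are not explicit.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $u(\theta)=\big((\sqrt{r_z(\theta)})_z,\ b(\theta)\big)$, a bounded definable map. Write $k(x,y)=x\log(x/y)-x+y$, with $k(0,y)=y$, so that $\mathrm{KL}(r\|r')=\sum_zk(r_z,r'_z)$. From $\log s\le s-1$ we get $k(x,y)\le(x-y)^2/y$ for $y>0$. Hence
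$$k(x,y)\le9(\sqrt x-\sqrt y)^2\qquad\text{if }y\ge x/4. \tag{9}$$
Directly from the definition,
$$k(x,y)\le x\log(1/y)\qquad\text{if }0<y<x\le1. \tag{10}$$

Restricting $\Theta$ to $\{|\ell-\ell^*|\le1\}$ can only lower the gain, so we do this. Fix $\sigma\in\{-1,+1\}$ and consider the levels $\ell^*+\sigma\varepsilon$. It suffices to find $\psi$ for each sign and take the maximum of the two functions. By (O1), these level sets are either empty for all small $\varepsilon$, in which case there is nothing to prove, or nonempty for all small $\varepsilon$. All statements below concern sufficiently small $\varepsilon>0$.

**Step 1: a curve of worst points.** Let $\bar K$ be the right side of (4), and put
$$\bar G(\theta)=\min\Big\{1,\ \sup_{\theta':\,\bar K(\theta,\theta')<\infty}\big[\ell(\theta')-\ell(\theta)-\bar K(\theta,\theta')\big]\Big\}.$$
This function is definable, and $0\le\bar G\le G$ by (3) and (4). Let $g(\varepsilon)$ be the infimum of $\bar G$ on the level $\ell^*+\sigma\varepsilon$. By (O3) there is a definable curve $\theta(\varepsilon)$ with
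$$\ell(\theta(\varepsilon))=\ell^*+\sigma\varepsilon,\qquad \bar G(\theta(\varepsilon))\le g(\varepsilon)+\varepsilon^3. \tag{11}$$
We write $u(\varepsilon)$ and $r_z(\varepsilon)$ for the values along this curve.

**Step 2: a move along the curve.** By (O2), every coordinate of $u(\varepsilon)$ is $C^1$ and monotone. It is also bounded, so $\|u'\|$ is integrable near $0$. Put
$$\varphi(\varepsilon)=\max\{\|u'(\varepsilon)\|,\ \varepsilon^{-3/4}\}.$$
This function is definable and integrable, and it tends to infinity at $0$. By (O2) it is nonincreasing near $0$. Define
$$h=h(\varepsilon)=\frac1{18\,\varphi(\varepsilon/2)^2},\qquad \varepsilon'=\varepsilon+\sigma h .$$
Then $h\le\varepsilon^{3/2}$, so $\varepsilon'\ge\varepsilon/2$. Moreover $\varepsilon\varphi(\varepsilon/2)\le2\int_0^{\varepsilon/2}\varphi\to0$, so that
$$h/\varepsilon^2\to\infty. \tag{12}$$
Moving from $\theta(\varepsilon)$ to $\theta(\varepsilon')$ raises $\ell$ by exactly $h$, while
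$$\|u(\varepsilon')-u(\varepsilon)\|^2\le h^2\varphi(\varepsilon/2)^2=h/18. \tag{13}$$

**Step 3: collapsing states.** Call $z$ *collapsing* if $r_z(\varepsilon')<r_z(\varepsilon)/4$ for all small $\varepsilon$. By (O1), every other state satisfies $r_z(\varepsilon')\ge r_z(\varepsilon)/4$ for all small $\varepsilon$.

Let $z$ be collapsing. Then $r_z(\varepsilon)>0$. Its limit at $0$ is zero, since otherwise $r_z(\varepsilon')/r_z(\varepsilon)\to1$. By (O2), $r_z$ is therefore nondecreasing in $\varepsilon$, which forces $\sigma=-1$.

Start at $2\varepsilon$ and apply the map $s\mapsto s-h(s)$ repeatedly. Each application moves by at most $(2\varepsilon)^{3/2}$ and divides $r_z$ by at least $4$. After $\lfloor(8\varepsilon)^{-1/2}\rfloor$ applications the argument is still at least $\varepsilon$. Thus
$$r_z(\varepsilon)\le4^{-\lfloor(8\varepsilon)^{-1/2}\rfloor}\le\varepsilon^6. \tag{14}$$

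Next let $f=-\log r_z$, which tends to infinity at $0$. We claim that
$$f(\varepsilon/2)\le\exp\big(f(\varepsilon)/2\big). \tag{15}$$
Otherwise, by (O1), the opposite strict inequality holds on some interval $(0,\varepsilon_1]$. We may assume $f(\varepsilon_1)\ge8$. The numbers $y_j=f(2^{-j}\varepsilon_1)/4$ then satisfy $y_0\ge2$ and, inductively, $y_{j+1}>e^{2y_j}/4\ge e^{y_j}$. So $y_j\ge\exp_j(2)$. For every fixed $k$ this eventually exceeds $\exp_k(2^j/\varepsilon_1)$, contradicting (O4).

Since $\varepsilon'\ge\varepsilon/2$, inequalities (10), (15) and (14) give
$$k\big(r_z(\varepsilon),r_z(\varepsilon')\big)\le r_z(\varepsilon)f(\varepsilon/2)\le\sqrt{r_z(\varepsilon)}\le\varepsilon^3. \tag{16}$$

**Step 4: the gain.** Apply (16) to the collapsing states and (9) to the others. With (13), we obtain
$$\bar K\big(\theta(\varepsilon),\theta(\varepsilon')\big)\le9\|u(\varepsilon')-u(\varepsilon)\|^2+|\mathcal Z|\varepsilon^3\le h/2+|\mathcal Z|\varepsilon^3.$$
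Hence $\bar G(\theta(\varepsilon))\ge h/2-|\mathcal Z|\varepsilon^3$. By (11) and (12),
$$g(\varepsilon)\ge h/2-(|\mathcal Z|+1)\varepsilon^3\ge h/4\ge\big(9\varphi(\varepsilon/2)\big)^{-2}.$$
This proves (5) with $\psi(\varepsilon)=9\varphi(\varepsilon/2)$.

**Step 5: subanalytic models.** On the restricted parameter set, $\ell$ is subanalytic, because the logarithm is used only on a compact interval. Replace $\bar K(\theta,\theta')$ by $9\|u(\theta)-u(\theta')\|^2$ if $r_z(\theta')\ge r_z(\theta)/4$ for all $z$, and by $\infty$ otherwise. By (9), this still bounds $K$ from above.

The curve and $\varphi$ in Steps 1 and 2 are now subanalytic. No state is collapsing, because the first inequality of (14) would contradict (O5). Step 4 therefore applies. By (O5), $\varphi(\varepsilon)\sim c\,\varepsilon^{-\beta}$. Here $\beta\ge3/4$ by the definition of $\varphi$, and $\beta<1$ by integrability. ∎

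### A.2 Proof of Theorem 2

Both terms on the right of (3) are nonnegative along the run. Therefore
$$\Delta_t\ge\kappa\,G(\theta_t),\qquad\Delta_t\ge K(\theta_t,\theta_{t+1})\ge H(r_t,r_{t+1})^2. \tag{17}$$

**Item 1.** Cover $J$ by finitely many of the intervals $(\ell^*-\varepsilon_0,\ell^*+\varepsilon_0)$ supplied by Theorem 1. Let $B$ be the finite set of their centers and endpoints. Each point of $B$ belongs to $[\ell_t,\ell_{t+1}]$ for at most two steps with $\Delta_t>0$. These steps contribute at most $2|B|\sqrt{|J|}$, where $|J|$ is the length of $J$.

Every other step with $\Delta_t>0$ lies in the open left or right half of a covering interval. Fix such an interval and put $\varepsilon_t=|\ell_t-\ell^*|$. By (5) and (17),
$$\sqrt{\Delta_t}\le\kappa^{-1/2}\Delta_t\,\psi(\varepsilon_t). \tag{18}$$
In the left half, $\Delta_t=\varepsilon_t-\varepsilon_{t+1}$, and monotonicity of $\psi$ gives
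$$\sqrt{\Delta_t}\le\kappa^{-1/2}\int_{\varepsilon_{t+1}}^{\varepsilon_t}\psi(s)\,ds. \tag{19}$$
In the right half, $\Delta_t=\varepsilon_{t+1}-\varepsilon_t$, and there are two cases.

- If $\varepsilon_{t+1}\le2\varepsilon_t$, then (18) gives $\sqrt{\Delta_t}\le\kappa^{-1/2}\int_{\varepsilon_t}^{\varepsilon_{t+1}}\psi(s/2)\,ds$.
- If $\varepsilon_{t+1}>2\varepsilon_t$, then $\sqrt{\Delta_t}\le\sqrt{\varepsilon_{t+1}}\le4(\sqrt{\varepsilon_{t+1}}-\sqrt{\varepsilon_t})$.

All three bounds telescope to finite constants that do not depend on the run.

**Item 2.** This follows from item 1 and (17).

**Item 3.** Apply Theorem 1 at $\ell^*=\ell_\infty$, and let $\varepsilon_t=\ell_\infty-\ell_t$. If some $\varepsilon_t$ is zero, items 3 and 4 are trivial. Otherwise, for large $t$, we have $\varepsilon_t\psi(\varepsilon_t)\le M:=\int_0^{\varepsilon_0}\psi$. So
$$\varepsilon_t\le M/\psi(\varepsilon_t)\le M\sqrt{\Delta_t/\kappa},$$
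which is summable. A nonincreasing summable sequence is $o(1/t)$.

**Item 4.** For large $t$ we now have $\varepsilon_t-\varepsilon_{t+1}\ge c\,\varepsilon_t^{2\beta}$ with $c>0$. By convexity,
$$\varepsilon_{t+1}^{1-2\beta}-\varepsilon_t^{1-2\beta}\ge(2\beta-1)\varepsilon_t^{-2\beta}(\varepsilon_t-\varepsilon_{t+1})\ge(2\beta-1)c.$$
Thus $\varepsilon_t=O(t^{-1/(2\beta-1)})$. By (19), $\sum_{s\ge t}\sqrt{\Delta_s}=O(\varepsilon_t^{1-\beta})$. Take $\alpha=(1-\beta)/(2\beta-1)$. ∎

### A.3 Proof of Theorem 3

**The model is tame.** As hidden data take the induced trees of the $L$ samples and the unobserved values. The LVs outside a tree may be omitted, since their conditional distribution does not depend on the parameters. For $z=(T_1,\dots,T_L)$,
$$a_z=\prod_{l=1}^L\ \prod_{(S,C)\in T_l}w_{S,C}\prod_{D\in T_l}D(e_l),$$
where $D(e_l)$ is the density of the observed value or the probability of the observed set. This factor is constant for a fixed input and definable for a free input.

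For a compact input, the density of an observed value is analytic in $\eta$ near $E_D$. The probability of an observed set $F$ is either identically zero or equal to $\exp(A_F(\eta)-A(\eta))$, where
$$A_F(\eta)=\log\int_F m(x)\,e^{\eta\cdot\tau(x)}\,dx$$
and $dx$ denotes the base measure. The functions $A$ and $A_F$ are analytic on the interior of the natural parameter space. Covering $E_D$ by finitely many boxes shows that $D(e_l)$ is subanalytic on $E_D$.

By the chain rule, $K(\theta,\theta')-\mathrm{KL}(r(\theta)\|r(\theta'))$, when the second term is finite, is a sum over samples and compact inputs with set-valued evidence. Each term is a posterior probability times the KL divergence between $D_\eta$ and $D_{\eta'}$, both conditioned on a set $F$. That divergence equals
$$A_F(\eta')-A_F(\eta)-\nabla A_F(\eta)\cdot(\eta'-\eta).$$
It is $O(\|\eta-\eta'\|^2)$ on the compact convex set $E_D$. So (4) holds, with $b$ a constant multiple of the vector of parameters of the compact inputs. The model is tame, and it is subanalytic if there are no free inputs.

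The M-step objective is
$$I(\theta,\theta')=\sum_{S,C}n_{S,C}\log\frac{w'_{S,C}}{w_{S,C}}+\sum_Dn_D\big[(\eta'_D-\eta_D)\cdot\bar\tau_D-A(\eta'_D)+A(\eta_D)\big],$$
where $D$ ranges over the trainable inputs. The stated updates maximize it, so Theorem 2 applies with $\kappa=1$.

**Proof of (7).** At $\eta'=\eta^+$, the bracket above equals
$$\mathrm{KL}(D_{\eta^+}\|D_\eta)+(\eta^+-\eta)\cdot\big(\bar\tau_D-\nabla A(\eta^+)\big).$$
The second term is nonnegative by optimality of $\eta^+$ over the convex set $E_D$. Hence
$$\Delta_t\ge\sum_Sn_S\,\mathrm{KL}(w_S^+\|w_S)+\sum_Dn_D\,\mathrm{KL}(D_{\eta^+}\|D_\eta). \tag{20}$$

A non-root node of an induced tree has exactly one parent in that tree. With $P$ and $S$ ranging over the product and sum parents of $N$, it follows that
$$n_N=\sum_Pn_P+\sum_Sn_Sw^+_{S,N},\qquad\pi^+_N=\sum_P\pi^+_P+\sum_S\pi^+_Sw^+_{S,N}.$$
At the root, $n=L$ and $\pi^+=1$. Induction from the root gives $n_N=L\pi_N^+$ for all nodes. The twin-weights cancel in $p_{t+1}/p_t$, so by (2) the right side of (20) is $L\cdot\mathrm{KL}(p_{t+1}\|p_t)$.

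**Items 1 and 2.** By (7) and Theorem 2, $\sum_tH(p_t,p_{t+1})<\infty$. Thus $p_t$ converges in total variation, and so do its marginals. In particular each $\pi_N$ converges.

If $\lim\pi_N>0$, then $n_N$ is eventually bounded below by a positive constant. By (20), the weight vector or input distribution at $N$ has summable Hellinger steps, so it converges. The trees containing a node with $\lim\pi_N=0$ have vanishing total probability. On every other tree, all factors of (2) converge. So $p_\infty$ has the form (2), with arbitrary parameters at the nodes where $\lim\pi_N=0$.

**Item 3.** Without free inputs, the $a_z$ are continuous on a compact set, so the likelihood is bounded. The rate follows from (7) and item 4 of Theorem 2.

For the uniform bound, let $\theta'$ have uniform weights and the same inputs as $\theta_0$. Then
$$\ell_1\ge\ell_0+I(\theta_0,\theta')=\ell(\theta')-\mathrm{KL}\big(r_0\|r(\theta')\big)\ge\min_{z:\,a_z(\theta')>0}\log a_z(\theta').$$
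Each $D(e_l)$ is either identically zero or bounded away from zero, so this has a lower bound independent of $\theta_0$. Apply item 1 of Theorem 2 to the run from $\theta_1$. The first step has Hellinger length at most $\sqrt2$. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $R$ bound the absolute values of the observations and of the initial means. Let $M\ge R^2+\sigma_0^2$ bound the initial second moments.

The expected first and second moments of an input are convex combinations of those of observed values and, for missing values, its current moments. The M-step matches these moments and then raises the variance to $\sigma_0^2$ if necessary. By induction, every mean stays in $[-R,R]$ and every second moment stays at most $M$.

The run is therefore also an EM run under the constraints $|\mu|\le R$ and $\sigma_0^2\le\sigma^2\le M$. In the natural parameters $(\mu/\sigma^2,-1/(2\sigma^2))$, these constraints define a compact convex polygon. Theorem 3 applies with compact inputs. ∎

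**Corollary 2.** Apply Theorem 3 to one sum with free Gaussian inputs. The weights are the probabilities $\pi_D$, so they converge. If a sequence of Gaussians converges in total variation, then its means and covariances converge. The limit has a density, so its covariance is nonsingular. ∎

### A.5 Proof of Theorem 4

Write $P=\sum_z a_z$ with monomials $a_z=c_z\prod_{i,k}w_{ik}^{z_{ik}}$ and $c_z>0$. Take the monomials as latent states, with $K=\mathrm{KL}(r\|r')$ and $I$ given by (3). The proofs of Theorems 1 and 2 use only (3) and Definition 1, so no normalization of $P$ is needed. The $a_z$ are semialgebraic, and $P$ is bounded.

We have $n_{ik}=\sum_zr_zz_{ik}$ and $I(w,w')=\sum_{i,k}n_{ik}\log(w'_{ik}/w_{ik})$. So (8) is a $1$-run. By Theorem 2 the posteriors converge, and hence so do the counts. This gives item 1.

For item 2, let $w^*$ be the limit and $n_i^*=\lim n_i$. Since $P$ never decreases, $P(w^*)>0$. Put
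$$\gamma_{ik}=\frac{1}{n_i^*}\,\frac{\partial\log P}{\partial w_{ik}}(w^*).$$
If $w_{ik}$ does not occur in $P$, then $\gamma_{ik}=0$ and $w_{ik}^*=0$. The variables that occur in $P$ stay positive by induction, and for them $w^+_{ik}/w_{ik}\to\gamma_{ik}$. Boundedness of the weights forces $\gamma_{ik}\le1$, and $w^*_{ik}>0$ forces $\gamma_{ik}=1$. These are the Karush–Kuhn–Tucker conditions for $\log P$, with multipliers $n_i^*$, and hence for $P$. ∎

### A.6 Proof of Proposition 1

Let $\Theta=[\theta_{\min},\infty)$ with $\theta_{\min}$ a large constant. For $z\in\{0,1,2\}$ put
$$r_z(\theta)=\frac13+\frac{1+e^{-\theta}}{12}\cos\Big(\theta-\frac{2\pi z}3\Big),\qquad\ell(\theta)=-e^{-3\theta},\qquad a_z=e^{\ell}r_z .$$
This describes one observed event of probability $e^\ell$ with posterior $r$.

The Euclidean distance of $r(\theta)$ from the uniform vector is proportional to $1+e^{-\theta}$. By Pinsker's inequality, $K(\theta,\theta')\ge c\,e^{-2\theta}$ for all $\theta'\ge\theta+1$, with an absolute constant $c>0$. This exceeds $e^{-3\theta}$ if $\theta_{\min}$ is large enough, and then $I(\theta,\theta')<0$. Also $I(\theta,\theta')<0$ for $\theta'<\theta$. So the M-step has a solution, and all solutions lie in $[\theta,\theta+1]$.

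The derivative of $I(\theta,\cdot)$ at $\theta$ is $\ell'(\theta)>0$. Hence $G$ is positive. It is also lower semicontinuous, so it is bounded away from zero on compact sets. As $G(\theta_t)\le\Delta_t\to0$, we get $\theta_t\to\infty$, in steps of at most $1$. The angle $\theta_t\bmod2\pi$ therefore visits every closed arc of length $1$ infinitely often, and $r(\theta_t)$ does not converge. ∎

### A.7 Proof of Proposition 2

Identify $\mathbb R^2$ with $\mathbb C$. The parameter is $\theta=(\rho,\xi)$ with $\rho>0$ and $|\xi|=1$, and we put $\zeta=\rho\xi$. Let $Y_0$ be Gaussian with mean $(1,1)$ and covariance $\operatorname{diag}(1,1/2)$. The model consists of three independent planar Gaussians,
$$X\sim\mathcal N(\zeta,\tfrac12\mathrm{Id}),\qquad Y\sim\zeta Y_0,\qquad W\sim\mathcal N(\xi,\mathrm{Id}),$$
where $\zeta Y_0$ is a complex product. We observe $X=0$, while $Y$ and $W$ are hidden. Thus $\ell=-\varepsilon-\log\pi$, where $\varepsilon=\rho^2$.

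Write $\zeta/\zeta'=e^{s+i\phi}$, and let $(v_1,v_2)$ be the coordinates of $(e^{s+i\phi}-1)(1+i)$. The formula for the KL divergence between Gaussians gives $K(\theta,\theta')=d(s,\phi)$, where
$$d(s,\phi)=e^{2s}\big(1+\tfrac14\sin^2\phi\big)-1-2s+\tfrac12v_1^2+v_2^2+1-\cos\phi .$$
On the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, this function is nonnegative, vanishes only at the origin, and tends to infinity with $|s|$. To first order $(v_1,v_2)=(s-\phi,s+\phi)$, so near the origin
$$d(s,\phi)=\tfrac72s^2+s\phi+\tfrac94\phi^2+O(|s|^3+|\phi|^3).$$

By (3), the M-step minimizes $d(s,\phi)+\varepsilon e^{-2s}$. A minimizer exists and satisfies $d\le\varepsilon$. For small $\varepsilon$ it thus lies in a fixed neighborhood of the origin on which the objective is strictly convex, so it is unique. The first-order equations have the linearization $7s+\phi=2\varepsilon$, $s+\frac92\phi=0$. The implicit function theorem gives
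$$s=\tfrac{18}{61}\varepsilon+O(\varepsilon^2),\qquad\phi=-\tfrac4{61}\varepsilon+O(\varepsilon^2),\qquad I(\theta,\theta^+)=\tfrac{18}{61}\varepsilon^2+O(\varepsilon^3).$$
Since $\|\theta^+-\theta\|=O(\varepsilon)$, condition (6) holds. From every initialization with sufficiently small $\rho$,
$$\varepsilon_{t+1}=\varepsilon_t-\tfrac{36}{61}\varepsilon_t^2+O(\varepsilon_t^3),\qquad\arg\xi_{t+1}-\arg\xi_t=\tfrac4{61}\varepsilon_t+O(\varepsilon_t^2).$$
So $\varepsilon_t$ decreases to $0$, and $1/\varepsilon_{t+1}-1/\varepsilon_t\to36/61$. This gives $\varepsilon_t\sim61/(36t)$.

The angular increments are asymptotic to $1/(9t)$. They tend to zero and have infinite sum, so every point of the unit circle is a limit point of $\xi_t$. The posterior of $W$ is $\mathcal N(\xi_t,\mathrm{Id})$, which therefore has no weak limit. ∎
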